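# Box-constrained ℓ₀ Bregman relaxations have a mesh-independent number of local minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact continuous relaxations of $\ell_0$-regularized criteria keep the global minimizers and discard some local ones. How many remain has been unknown for the highly coherent matrices of imaging. We answer this question for the box-constrained $\ell_0$ Bregman relaxation (B-rex) of a least-squares inverse problem with Gaussian noise, discretized on $N$ cells. As $N\to\infty$, the number of local minimizers converges in law to a finite random variable, whose mean given the data is explicit in terms of Fredholm determinants. All critical points share the support of the global minimizer outside a set of cells whose size is bounded in probability. The $\ell_0$ problem is therefore solved exactly by a number of convex programs that is also bounded in probability. Iterative hard thresholding, in contrast, retains exponentially many fixed points. No restricted isometry, separation or minimum amplitude condition is needed.

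## I. Introduction

Split $\Omega=[0,1]^d$ into $N$ congruent cubes with centres $\xi_1,\dots,\xi_N$. Attach an atom $\mathbf a_n\in\mathbb R^M$ to each cube, and set $\mathbf A=N^{-1}(\mathbf a_1,\dots,\mathbf a_N)$. From data $\mathbf y=\mathbf y^\circ+\sigma\mathbf e$, with $\mathbf e$ standard Gaussian, we seek the minimizers over $[l,u]^N$ of

$$J_0(\mathbf x)=\frac12\|\mathbf A\mathbf x-\mathbf y\|^2+\frac{\lambda_0}{N}\|\mathbf x\|_0+\frac{\lambda_2}{2N}\|\mathbf x\|^2 .\tag{1}$$

The parameters $-\infty<l\le0<u<\infty$, $\sigma>0$, $\lambda_0>0$ and $\lambda_2\ge0$ are fixed, while $M$, the atoms and $\mathbf y^\circ$ depend on $N$. The factors $1/N$ are cell volumes. Thus (1) discretizes an inverse problem in white noise in which the volume of the support is penalized.

**Assumption 1.** There are a separable Hilbert space $\mathcal H$, continuous maps $a:\Omega\to\mathcal H$ and $m:\Omega\to\mathbb R$, and an exponent $0<q<d$ with the following properties. We write $G(\xi,\xi')=\langle a(\xi),a(\xi')\rangle$.

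1. $\max_{n,n'}|\langle\mathbf a_n,\mathbf a_{n'}\rangle-G(\xi_n,\xi_{n'})|\to0$ and $\max_n|\langle\mathbf a_n,\mathbf y^\circ\rangle-m(\xi_n)|\to0$.
2. The operator $x\mapsto\int_\Omega x(\xi)a(\xi)\,d\xi$ is injective on $L^2(\Omega)$.
3. For all $k\ge1$ and $\delta>0$ there is $c>0$ such that, for large $N$,
$$\operatorname{vol}(\mathbf a_{n_1},\dots,\mathbf a_{n_k},\mathbf a_n)\ge c\min_j|\xi_n-\xi_{n_j}|^q$$
for every $n$, whenever $\xi_{n_1},\dots,\xi_{n_k}$ are $\delta$-separated. Here $\operatorname{vol}$ is the square root of the Gram determinant.

**Remark 1.** Neighbouring atoms become parallel, so the coherence of $\mathbf A$ tends to one. The assumption forces $M\to\infty$, but at no particular rate. Section V verifies it for deconvolution and for exponentially correlated Gaussian designs.

### A. Related Works

Minimizing over any fixed support produces a local minimizer of $J_0$ [2], [5]. Exact continuous relaxations remove some of these points without moving the global minimizers. Examples are the CEL0 penalty [3], quadratic envelopes [4] and B-rex [5], which Essafri, Calatroni and Soubies adapted to box constraints in [1]. They observed that local algorithms applied to their relaxation often reach the certified global minimum, unlike iterative hard thresholding (IHT). Their exactness theorem does not say how many local minimizers survive.

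The strongest landscape results that we know for these relaxations assume restricted isometry or restricted strong convexity [6], [7]. They isolate a sparse critical point by showing that all the others are much denser. Dense local minimizers are not excluded, and they do occur [8]. For swap neighbourhoods, spurious minima are ruled out in [9] when the design has independent Gaussian entries and the true coefficients are large. These hypotheses degenerate as a grid is refined.

The continuum version of (1) is studied in optimal control [10], [11], where its optimality condition and its relation to convex relaxation are known. Those results do not count discrete local minimizers, whose number depends on perturbations of size $1/N$.

Several ideas in our proofs have precedents. Reducing a problem to a small core of undecided variables comes from knapsack problems [12], [13] and is related to safe screening [14]. Our change of variables is in the spirit of the Kac–Rice method (see, e.g., [15]) and of Ramer's formula [16]. Poisson laws for lattice points in thin random strips go back to Sinai and Major [17], [18]. Deducing a Cox structure from an invariance is a classical device [19], as is the $L^2$ construction of local times [20].

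### B. Contributions and Outline

Our main result, Theorem 3, gives the limit law of the number of all local minimizers of the relaxation of [1], together with a formula for its conditional mean. To our knowledge, even the boundedness of this number is new. Section II shows that critical points can disagree only on a computable core. Section III states and proves the theorem. Section IV draws the consequences for algorithms, and Section V treats examples. Auxiliary proofs are in the Appendix.

### C. Notations

We write $[N]=\{1,\dots,N\}$, and $a\otimes a$ for the operator $v\mapsto\langle a,v\rangle a$. Determinants on $\mathcal H$ are Fredholm determinants [22]. The set of admissible signs is $\mathcal E=\{+1\}$ if $l=0$, and $\mathcal E=\{\pm1\}$ otherwise. We set $u_+=u$, $u_-=-l$ and $R=\sup_N\max_n\|\mathbf a_n\|$. Constants $C$ do not depend on $N$. Assumption 1 is in force and $N$ is large throughout.

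## II. Box-Constrained B-rex on a Fine Grid

As in the experiments of [1], we use quadratic generating functions $\psi_n(x)=\gamma_nx^2/(2N)$, with

$$\gamma_n=\lambda_2+\varepsilon_n,\qquad\varepsilon_n=\theta\|\mathbf a_n\|^2/N,\qquad\theta\ge1\text{ fixed}.$$

The value used in [1] is $\theta=1$. For $s\in\mathcal E$ and $\gamma\ge0$, let

$$\kappa_s(\gamma)=\min_{0<v\le u_s}\Big(\frac{\lambda_0}{v}+\frac{\gamma v}2\Big),\qquad\text{attained at}\quad\eta_s(\gamma)=\min\{u_s,\sqrt{2\lambda_0/\gamma}\}.$$

Put $\kappa_{n,s}=\kappa_s(\gamma_n)$ and $\eta_{n,s}=\eta_s(\gamma_n)$. By [1, Proposition 1], the relaxed criterion on $[l,u]^N$ is

$$J_\Psi(\mathbf x)=\frac12\|\mathbf A\mathbf x-\mathbf y\|^2+\frac1N\sum_{n}\Big(\beta_n(x_n)+\frac{\lambda_2}2x_n^2\Big),\tag{2}$$

where $\beta_n(x)=\kappa_{n,s}|x|-\gamma_nx^2/2$ if $0\le sx\le\eta_{n,s}$ for some $s$, and $\beta_n(x)=\lambda_0$ otherwise.

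We have $J_\Psi\le J_0$, with equality when no coordinate satisfies $0<sx_n<\eta_{n,s}$. On each such interval $J_\Psi$ is concave in $x_n$. Hence, as in [1, Theorem 2], $\min J_\Psi=\min J_0$, and every global minimizer of $J_0$ minimizes $J_\Psi$.

Define the limiting jumps $\eta_s=\eta_s(\lambda_2)$ and thresholds $\tau_s=s\kappa_s(\lambda_2)$. Define also the nondecreasing Lipschitz functions

$$X_0(p)=0,\qquad X_s(p)=s\min\{u_s,\max(sp,0)/\lambda_2\},$$

with $X_s\equiv su_s$ if $\lambda_2=0$. They satisfy $X_s(\tau_s)=s\eta_s$.

The hard-thresholding map is $H(p)=X_s(p)$ if $s(p-\tau_s)>0$ for some $s$, and $H(p)=0$ otherwise. The value $H(p)$ minimizes $\lambda_0|x|_0+\lambda_2x^2/2-px$ over $[l,u]$. The map $H$ is nondecreasing and is affine between finitely many break points. Its slope is $H'(p)=1/\lambda_2$ if $H(p)\notin\{l,0,u\}$, and $H'(p)=0$ otherwise.

**Proposition 1 (Critical points).** A point $\mathbf x\in[l,u]^N$ is critical for $J_\Psi$ if and only if, with $p_n=\langle\mathbf a_n,\mathbf y-\mathbf A\mathbf x\rangle$, each $n$ satisfies one of the following:

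- (a) $x_n=0$ and $sp_n\le\kappa_{n,s}$ for all $s\in\mathcal E$;
- (b) $x_n=X_s(p_n)$ and $sp_n\ge\kappa_{n,s}-\varepsilon_n\eta_{n,s}$ for some $s$;
- (c) $0<sx_n<\eta_{n,s}$ and $sp_n=\kappa_{n,s}-\varepsilon_n|x_n|$ for some $s$.

Call a critical point *regular* if (c) never occurs. Almost surely, the local minimizers of $J_\Psi$ are exactly its regular critical points.

*Proof.* See Appendix A. The analogue without a box is in [5]. ∎

We compare all critical points with the solution of a single convex problem. Let $\hat z(t)=\min\{1,\max(t,0)\}$. Replace each jump of $H$ by a ramp of width $1/N$:

$$\chi(p)=H(p)-s\eta_s(1-t)\quad\text{if }t=sN(p-\tau_s)\in(0,1),$$

and $\chi(p)=H(p)$ otherwise. Then $\chi$ is continuous and nondecreasing, and $p\chi(p)\ge0$. The map

$$T(\mathbf r)=\mathbf r+\frac1N\sum_n\chi(\langle\mathbf a_n,\mathbf r\rangle)\,\mathbf a_n\tag{3}$$

is the gradient of a strongly convex, piecewise quadratic function. Set

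$$\hat{\mathbf r}=T^{-1}(\mathbf y),\qquad\hat p_n=\langle\mathbf a_n,\hat{\mathbf r}\rangle,\qquad\hat x_n=\chi(\hat p_n),$$

so that $\hat{\mathbf r}=\mathbf y-\mathbf A\hat{\mathbf x}$. With $w=1+\theta R^2(u-l)/2$, let

$$\mathcal C(L)=\{n:\ N|\hat p_n-\tau_s|\le L\text{ for some }s\},\qquad L_N=w+R\sqrt{2w(u-l)\,\#\mathcal C(w)}.$$

We call $\mathcal C(L_N)$ the *core* and denote its size by $K_N$.

**Proposition 2 (Localization).** For every $\mathbf y$, every critical point $\mathbf x$ of $J_\Psi$ satisfies

$$\operatorname{sign}x_n=\operatorname{sign}\hat x_n\ \text{ outside the core},\qquad J_\Psi(\mathbf x)-\min J_0\le CK_N/N^2 .$$

If $\mathcal C(w)$ is empty, then $\hat{\mathbf x}$ is the only critical point.

*Proof.* See Appendix B. ∎

## III. Landscape Properties

Let $Z_N$ be the number of local minimizers of $J_\Psi$. It depends on the data through the step function $g_N\in L^2(\Omega)$ that equals $\langle\mathbf a_n,\mathbf y\rangle$ on the $n$-th cell. Let $g$ be the Gaussian field with mean $m$ and covariance $\sigma^2G$. The optimality condition of the continuum problem is

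$$p+\int_\Omega G(\cdot,\xi)\,H(p(\xi))\,d\xi=g,\tag{4}$$

and the corresponding reconstruction is $H(p)$. To $p$ we attach its local times at the thresholds,

$$\nu_s=\lim_{h\downarrow0}\frac1{2h}\mathbf 1\{|p(\xi)-\tau_s|\le h\}\,d\xi,\tag{5}$$

understood as weak limits in probability. We also attach two positive semidefinite trace-class operators,

$$S=\sum_{s\in\mathcal E}\eta_s\int_\Omega a\otimes a\;d\nu_s,\qquad B=\int_\Omega H'(p)\;a\otimes a\;d\xi .$$

Where $p$ is smooth and $\nabla p\ne0$, the measure $\nu_s$ is the surface measure of $\{p=\tau_s\}$ divided by $|\nabla p|$. Thus $S$ describes the boundary of the reconstructed support, and $B$ its unsaturated part.

**Theorem 3 (Mesh-independent landscape).** Under Assumption 1, the following hold.

1. Almost surely, (4) has a unique solution $p\in L^2(\Omega)$. The limits (5) exist and are finite measures.
2. The core sizes $K_N$ are bounded in probability.
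3. The pair $(g_N,Z_N)$ converges in law to a pair $(g,Z)$ with $1\le Z<\infty$, and

$$\boxed{\ \mathbb E[Z\mid g]=e^{\theta\operatorname{tr}S}\,\frac{\det(\mathrm{Id}+B)}{\det(\mathrm{Id}+B+S)}\ }\tag{6}$$

4. Almost surely $\mathbb P(Z=1\mid g)>0$. Moreover $\mathbb P(Z>1\mid g)>0$ on the event $S\ne0$, which has positive probability.

For $\lambda_2=0$ and $\theta=1$, let $\mu_j$ be the eigenvalues of $S$. Then (6) is the inverse of a Carleman–Fredholm determinant:

$$\mathbb E[Z\mid g]=\prod_j\frac{e^{\mu_j}}{1+\mu_j}\le\exp\Big(\frac12\operatorname{tr}S^2\Big).$$

In particular $\mathbb P(Z>1\mid g)\le\exp(\frac12\operatorname{tr}S^2)-1$. In general, a conservative choice $\theta>1$ multiplies the mean by exactly $e^{(\theta-1)\operatorname{tr}S}$.

We now describe the law of $Z$. Let $\mathcal X=\Omega\times\mathcal E$, and let $\nu$ be the measure on $\mathcal X$ with components $\nu_s$. To a site $\omega=(\xi,s)$ attach

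$$b_\omega=s\,(\mathrm{Id}+B)^{-1/2}a(\xi),\qquad\eta_\omega=\eta_s,\qquad w_\omega=\theta\eta_s\|a(\xi)\|^2/2 .$$

Let $\Pi=\{(\omega_i,t_i)\}$ be a locally finite subset of $\mathcal X\times\mathbb R$, and write $b_i,\eta_i,w_i$ for the quantities attached to $\omega_i$. A *configuration* is a family $z_i\in\{0,1\}$ with $z_i=\hat z(t_i)$ for all but finitely many $i$. Put

$$v(z)=\sum_j\eta_j\big(z_j-\hat z(t_j)\big)b_j,\qquad t_i'=t_i-\langle b_i,v(z)\rangle .\tag{7}$$

The configuration is *stable* if $t'_i\le w_i$ whenever $z_i=0$, and $t'_i\ge-w_i$ whenever $z_i=1$. Let $Z(p,\Pi)$ be the number of stable configurations, and let

$$\Delta(p,\Pi)=\det\Big(\mathrm{Id}+\sum_{0<t_i<1}\eta_i\,b_i\otimes b_i\Big).$$

The limit in Theorem 3 is $Z=Z(p,\Pi)$. Given $g$, the law of $\Pi$ is the Poisson law of intensity $\nu\otimes dt$, reweighted in proportion to $\Delta$.

The proof uses four lemmas, established in Appendices C–F. For $\mathbf r\in\mathbb R^M$, let $p_N[\mathbf r]$ be the step function with values $\langle\mathbf a_n,\mathbf r\rangle$, and let

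$$\Pi_N[\mathbf r]=\big\{\big(\xi_n,\,s,\,sN(\langle\mathbf a_n,\mathbf r\rangle-\tau_s)\big):\ n\in[N],\ s\in\mathcal E\big\}.$$

Functions converge in $L^2(\Omega)$. Point sets are viewed as counting measures and converge vaguely.

**Lemma 4.** The local times (5) of the field $g$ itself exist. The pair $(p_N[\mathbf y],\Pi_N[\mathbf y])$ converges in law to $\mathbb P_0$, the law of $(p,\Pi)$ when $p$ is distributed as $g$ and, given $p$, the process $\Pi$ is Poisson with intensity $\nu\otimes dt$.

**Lemma 5.** The pair $(p_N[\hat{\mathbf r}],\Pi_N[\hat{\mathbf r}])$ converges in law to the probability measure

$$d\mathbb Q=W(p)\det(\mathrm{Id}+B)\,\Delta(p,\Pi)\,d\mathbb P_0,$$

where $W(p)=\exp\big(-\sigma^{-2}\int(p-m)H(p)-\tfrac12\sigma^{-2}\|\int H(p)a\|^2\big)$.

**Lemma 6.** For $\mathbb P_0$-almost every $(p,\Pi)$, the following holds. Along any sequence of data for which $(p_N[\hat{\mathbf r}],\Pi_N[\hat{\mathbf r}])\to(p,\Pi)$, the sequence $K_N$ is bounded, and the number of regular critical points is eventually equal to $Z(p,\Pi)$.

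**Lemma 7.** Under $\mathbb P_0$,

$$\mathbb E_0[\Delta\mid p]=\frac{\det(\mathrm{Id}+B+S)}{\det(\mathrm{Id}+B)},\qquad\mathbb E_0[\Delta Z\mid p]=e^{\theta\operatorname{tr}S}.$$

*Proof of Theorem 3.* By Skorokhod's representation theorem, we may assume that the convergence in Lemma 5 is almost sure. Since $\mathbb Q\ll\mathbb P_0$, the limit $p$ has local times, and its level sets at the break points of $H$ are null. By (3),

$$\langle\mathbf a_n,\mathbf y\rangle=\hat p_n+N^{-1}\sum_{n'}\langle\mathbf a_n,\mathbf a_{n'}\rangle\chi(\hat p_{n'}).$$

Hence $g_N$ converges to the left side of (4), which therefore has the law of $g$.

Suppose that $p$ and $p'$ solve (4) with the same right side. Pairing the difference of the two equations with $H(p)-H(p')$ gives

$$\int(p-p')\big(H(p)-H(p')\big)+\Big\|\int\big(H(p)-H(p')\big)a\Big\|^2=0 .$$

Both terms are nonnegative, so the second vanishes, and (4) yields $p=p'$. The map $p\mapsto g$ is thus a Borel injection, and conditioning on $g$ is the same as conditioning on $p$. This proves item 1.

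Lemma 6 and Proposition 1 give item 2, the convergence in item 3, and $1\le Z<\infty$. By Lemma 5,

$$\mathbb E[Z\mid g]=\mathbb E_0[\Delta Z\mid p]\,/\,\mathbb E_0[\Delta\mid p],$$

so Lemma 7 gives (6).

Given $g$, with probability $e^{-2w\nu(\mathcal X)}/\mathbb E_0[\Delta\mid p]>0$, the process $\Pi$ has no point with $|t|\le w$. Then $\mathcal C(w)$ is eventually empty and $Z=1$. If $S\ne0$, then

$$\det(\mathrm{Id}+B+S)/\det(\mathrm{Id}+B)\le\det(\mathrm{Id}+S)<e^{\operatorname{tr}S},$$

so (6) exceeds one. Finally, $\mathbb E_0\nu_s(\Omega)$ is the integral over $\xi$ of the density of $g(\xi)$ at $\tau_s$, which is positive. Since $d\mathbb Q/d\mathbb P_0>0$, the event $S\neq0$ has positive probability. ∎

## IV. Minimizing $J_0$

### A. Through the Relaxation

The forward-backward and reweighted $\ell_1$ schemes of [1, Section IV] compute critical points of $J_\Psi$. By Proposition 2 and Theorem 3, their output has the support of a global minimizer of $J_0$ except on $O_{\mathbb P}(1)$ of the $N$ cells. Its relaxed objective value is within $O_{\mathbb P}(N^{-2})$ of the optimum. Both bounds are uniform over all initializations.

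The exact minimum is also accessible:

1. Compute $\hat{\mathbf r}$ and the core.
2. For each of the $2^{K_N}$ supports that agree with that of $\hat{\mathbf x}$ outside the core, minimize the quadratic part of (1) over the feasible vectors carried by this support.
3. Return the candidate with the smallest value of $J_0$.

Every global minimizer of $J_0$ is critical for $J_\Psi$, so its support is among those tried. The output is therefore always optimal. For each $\delta>0$, with probability at least $1-\delta$, the number $1+2^{K_N}$ of convex programs is at most a constant independent of $N$.

### B. By Iterative Hard Thresholding

With step size $N/(\lambda_2+\Lambda)$, IHT replaces $x_n$ by a minimizer over $v\in[l,u]$ of

$$\lambda_0|v|_0+\lambda_2v^2/2-p_nv+\Lambda(v-x_n)^2/2 .\tag{8}$$

The usual step size condition is $\Lambda>N\|\mathbf A\|^2$, and $N\|\mathbf A\|^2$ has a positive limit.

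**Proposition 8.** Fix $\Lambda>0$. Let $Y_N$ count the fixed points of IHT that are local minimizers of $J_0$. Then

$$\lim_{c\downarrow0}\ \liminf_{N\to\infty}\ \mathbb P\big(Y_N\ge2^{cN}\big)\ \ge\ \mathbb P(S\ne0).$$

*Proof.* See Appendix G. ∎

## V. Examples

In both examples $\mathbf y^\circ=\mathbf A\mathbf x^\circ$, where $\mathbf x^\circ$ samples an arbitrary Riemann integrable function on the grid.

*Deconvolution, $d\ge2$.* Let $\varphi\ne0$ be a point spread function, and let $o_1,\dots,o_M$ be the centres of a regular grid on a cube $D$. Put $\mathbf a_n=M^{-1/2}(\varphi(o_j-\xi_n))_{j\le M}$, and let $M\to\infty$ at any rate. We assume one of the following:

- $\varphi$ is $C^1$ with compact support, and $D\supset\Omega+\operatorname{supp}\varphi$;
- $\varphi$ is real analytic and square integrable, as are Gaussian and Airy kernels.

*Exponential correlation, $d=1$.* The rows of $\sqrt M(\mathbf a_1,\dots,\mathbf a_N)$ are independent centred Gaussian vectors with covariance $\varrho^{|n-n'|}$, independent of the noise. This is the design used in [1], taken in the strongly correlated regime $\varrho=e^{-c_0/N}$ with $c_0>0$. We assume $M/\log N\to\infty$.

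**Proposition 9.** Assumption 1 holds with $q=1$ in the first example. It holds almost surely, with $q=1/2$, in the second.

*Proof.* See Appendix H. ∎

**Remark 2 (The box is essential).** Take the second example with $\lambda_2=0$ and $M=o(\sqrt N)$, and remove the box. Each set of $M$ columns carries a solution of $\mathbf A\mathbf x=\mathbf y$. This solution is a local minimizer of the unconstrained relaxation as soon as $|x_n|>\sqrt{2\lambda_0N/\theta}/\|\mathbf a_n\|$ on its support. Given $\mathbf A$, each such $x_n$ is Gaussian with standard deviation at least $\sigma N/\|\mathbf a_n\|$. The condition thus fails with probability $O(M/\sqrt N)$. By Markov's inequality, there are at least $(1-o_{\mathbb P}(1))\binom NM$ local minimizers.

## VI. Conclusion

On fine grids, the box-constrained B-rex reduces exponentially many local minimizers to a number that is bounded in probability, with an explicit limit law. Formula (6) expresses the remaining non-convexity through the boundary of the reconstructed support.

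The theorem concerns least squares at a fixed noise level, and supports that occupy a fraction of the domain. It gives convergence in law rather than convergence of moments, and the mean (6) can be large. Non-quadratic data terms and vanishing noise are not treated here.

## Appendix

### A. Proof of Proposition 1

Put $f_n(x)=\beta_n(x)+\lambda_2x^2/2$. For feasible $\mathbf x+\boldsymbol\delta$,

$$N\big(J_\Psi(\mathbf x+\boldsymbol\delta)-J_\Psi(\mathbf x)\big)=\sum_n\big[f_n(x_n+\delta_n)-f_n(x_n)-p_n\delta_n\big]+\frac N2\|\mathbf A\boldsymbol\delta\|^2 .\tag{9}$$

On the side $s$, as a function of $|x|$, $f_n$ has slope $\kappa_{n,s}-\varepsilon_n|x|$ on $(0,\eta_{n,s})$ and slope $\lambda_2|x|$ beyond. This gives (a) and (c).

If $\eta_{n,s}<u_s$, then $\lambda_2>0$ because $N$ is large, and $\kappa_{n,s}-\varepsilon_n\eta_{n,s}=\lambda_2\eta_{n,s}$. If $\eta_{n,s}=u_s$, then $\kappa_{n,s}-\varepsilon_nu_s\ge\lambda_2u_s$. In both cases the first-order condition for $sx_n\ge\eta_{n,s}$ is (b). These formulas also show that $f_n(x)+\varepsilon_nx^2/2$ is convex.

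For a sign pattern $\pi\in(\{0\}\cup\mathcal E)^N$, let

$$T_\pi(\mathbf r)=\mathbf r+N^{-1}\sum_nX_{\pi_n}(\langle\mathbf a_n,\mathbf r\rangle)\mathbf a_n .$$

This map is Lipschitz and is the gradient of a 1-strongly convex function. The only possible regular critical point with pattern $\pi$ is

$$x_n^\pi=X_{\pi_n}(\langle\mathbf a_n,\mathbf r^\pi\rangle),\qquad\mathbf r^\pi=T_\pi^{-1}(\mathbf y).\tag{10}$$

Lipschitz maps send hyperplanes to null sets. Almost surely, therefore, the inequalities in (a) and (b) are strict at every regular critical point. Every bracket in (9) is then nonnegative for small $\boldsymbol\delta$, so the point is a local minimizer.

Conversely, suppose that a local minimizer satisfies (c) at $n$. If $\theta>1$, this contradicts strict concavity in $x_n$. If $\theta=1$, then $J_\Psi$ is locally constant in $x_n$, so small changes of $x_n$ give further local minimizers. At each of them, $p_j=f_j'(x_j)$ for all $j\neq n$ with $x_j\notin\{l,0,u\}$. This forces $\langle\mathbf a_j,\mathbf a_n\rangle=0$ for these $j$. Condition (c) reads

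$$\langle\mathbf a_n,\mathbf y\rangle=s\kappa_{n,s}+N^{-1}\sum_{j\ne n}x_j\langle\mathbf a_j,\mathbf a_n\rangle .$$

The right side thus lies in a fixed finite set, and this event has probability zero. ∎

### B. Proof of Proposition 2

Since $\kappa_s'(\gamma)=\eta_s(\gamma)/2$ is nonincreasing,

$$\varepsilon_n\eta_{n,s}/2\le\kappa_{n,s}-|\tau_s|\le\varepsilon_n\eta_s/2 .\tag{11}$$

Let $V_s=[\tau_s-w/N,\tau_s+w/N]$. These intervals are disjoint and avoid $0$. By (11), $V_s$ contains both thresholds of side $s$ in Proposition 1.

Let $\Gamma$ be the union of the graph of $H$ and the rectangles $V_s\times[H(\min V_s),H(\max V_s)]$. In each of the cases (a)–(c) we have $(p_n,x_n)\in\Gamma$. We also have $(\hat p_n,\hat x_n)\in\Gamma$.

As $H$ is nondecreasing, $(p_n-\hat p_n)(x_n-\hat x_n)\ge0$ unless $p_n$ and $\hat p_n$ lie in the same $V_s$. In that case $n\in\mathcal C(w)$, and the product is at least $-2w(u-l)/N$. With $\mathbf r=\mathbf y-\mathbf A\mathbf x$, we obtain

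$$\|\mathbf r-\hat{\mathbf r}\|^2=-\frac1N\sum_n(p_n-\hat p_n)(x_n-\hat x_n)\le\frac{2w(u-l)\,\#\mathcal C(w)}{N^2}.$$

Hence $N|p_n-\hat p_n|\le L_N-w$ for all $n$. Outside the core, $p_n$ and $\hat p_n$ therefore avoid every $V_s$ and lie on the same side of it. So $x_n=H(p_n)$ and $\hat x_n=H(\hat p_n)$ have the same sign. If $\mathcal C(w)=\emptyset$, then $\mathbf r=\hat{\mathbf r}$ and $\mathbf x=\hat{\mathbf x}$.

Let $\mathbf x^*$ be a global minimizer of $J_0$, and put $\boldsymbol\delta=\mathbf x^*-\mathbf x$. Outside the core, both points lie on the same Lipschitz branch of $H$, so $|\delta_n|\le C(L_N-w)/N$. It follows that $\|\boldsymbol\delta\|^2\le CK_N$. By criticality and the convexity noted in Appendix A, each bracket in (9) is at least $-\varepsilon_n\delta_n^2/2$. This gives the bound on the objective. ∎

### C. Proof of Lemma 4

*Step 0: a common space.* We may regard $\mathbb R^M$ as a subspace of $\mathcal H$ in such a way that

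$$\max_n\|\mathbf a_n-a(\xi_n)\|\to0.\tag{12}$$

Indeed, take a finite $\delta$-net of $\Omega$. By items 1 and 3 of Assumption 1, its image under $a$ is linearly independent. Apply Gram–Schmidt to this image and to the atoms at the nearest grid points. Map the second orthonormal family onto the first and extend isometrically, which is possible since $\dim\mathcal H=\infty$. By item 1, the upper limit in (12) is then at most twice the modulus of continuity of $a$ at $\delta$. A diagonal argument gives (12).

Let $\mathcal W$ be an isonormal Gaussian process on $\mathcal H$. We realize

$$g(\xi)=m(\xi)+\sigma\mathcal W(a(\xi)),\qquad\langle\mathbf a_n,\mathbf y\rangle=\langle\mathbf a_n,\mathbf y^\circ\rangle+\sigma\mathcal W(\mathbf a_n).$$

Then $\mathbb E\|g_N-g\|_{L^2}^2\to0$. For $I\subset[N]$, the vector $(\langle\mathbf a_n,\mathbf y\rangle)_{n\in I}$ has density at most

$$(2\pi\sigma^2)^{-\#I/2}/\operatorname{vol}(\mathbf a_I)\tag{13}$$

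whenever this volume is positive. By item 3 with $k=1$, the one-point densities are at most $C$, and the two-point densities are at most $C|\xi-\xi'|^{-q}$. This holds both on the grid and for $g$. Since $q<d$,

$$N^{-2}\sum_{0<|\xi_n-\xi_{n'}|\le\delta}|\xi_n-\xi_{n'}|^{-q}\le C\delta^{d-q},\tag{14}$$

and the corresponding integral obeys the same bound. Write $\Pi_N=\Pi_N[\mathbf y]$.

*Step 1: second moments.* Let $\nu^h$ be the measure on $\mathcal X$ given by the expression inside the limit (5), with $p=g$. Let $f(\omega,\omega')$ be the density of $(g(\xi),g(\xi'))$ at $(\tau_s,\tau_{s'})$. For bounded Borel $\phi$, dominated convergence gives

$$\mathbb E[\nu^h(\phi)\nu^{h'}(\phi)]\to Q(\phi):=\iint\phi(\omega)\phi(\omega')f(\omega,\omega')\,d\omega\,d\omega'\qquad(h,h'\to0).$$

So $\nu^h(\phi)$ is Cauchy in $L^2(\mathbb P)$. The limits for continuous $\phi$ define a finite random measure $\nu$, measurable with respect to $g$, with $\mathbb E\nu\le C\,d\omega$. Consequently $\nu^h(\phi)\to\nu(\phi)$ in $L^2(\mathbb P)$ whenever $\phi$ is bounded and almost everywhere continuous.

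Let $F$ be a continuous, compactly supported function on $\mathcal X\times\mathbb R$, multiplied by the indicator of a cube in $\xi$. Put $\bar F=\int F\,dt$. We claim that

$$\limsup_N\mathbb E\big(\Pi_N(F)-\nu(\bar F)\big)^2\le C\int F^2\,d\omega\,dt .\tag{15}$$

For large $N$, each index $n$ places at most one point in the support of $F$. The diagonal terms of $\mathbb E\,\Pi_N(F)^2$ contribute at most $C\int F^2+o(1)$. The other terms form a Riemann sum that tends to $Q(\bar F)$: the Gaussian densities converge uniformly away from the diagonal, and (14) controls the rest.

Likewise, for fixed $h$, $\mathbb E[\Pi_N(F)\nu^h(\bar F)]$ tends to the integral defining $Q(\bar F)$, with the second level in $f$ averaged over $[\tau_{s'}-h,\tau_{s'}+h]$. Here the integrand is at most $C_F/h$ near the diagonal, by the one-point bound. As $h\to0$, this limit tends to $Q(\bar F)$. Expanding $\mathbb E(\Pi_N(F)-\nu^h(\bar F))^2$, and letting first $N\to\infty$ and then $h\to0$, proves (15).

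*Step 2: invariance under shears.* Fix a Lipschitz function $F\ge0$ with compact support, and a bounded Lipschitz function $\Phi$ on $L^2(\Omega)$. Constants may now depend on both. For $\phi:\Omega\to\mathbb R$, put $F^\phi(\xi,s,t)=F(\xi,s,t+s\phi(\xi))$. If $\phi$ is constant on the cubes of a finite partition of $\Omega$, then

$$\mathbb E\big[\Phi(g)e^{-\Pi_N(F^\phi)}\big]-\mathbb E\big[\Phi(g)e^{-\Pi_N(F)}\big]\to0 .\tag{16}$$

To see this, take $v\in\mathcal H$ and replace $\mathcal W$ by $\mathcal W+\langle v,\cdot\rangle/(\sigma N)$. This shifts one standard Gaussian coordinate by $O(1/N)$, so it changes the law by $o(1)$ in total variation. It moves $g$ by $O(1/N)$, and it turns $\Pi_N(F)$ into $\Pi_N(F^{\phi_N})$, where $\phi_N(\xi_n)=\langle\mathbf a_n,v\rangle$. By the one-point bound,

$$\mathbb E\big|\Pi_N(F^{\phi_N})-\Pi_N(F^\phi)\big|\le\frac CN\sum_n|\phi_N(\xi_n)-\phi(\xi_n)|\to C\|\langle a(\cdot),v\rangle-\phi\|_{L^1}.$$

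By item 2 of Assumption 1, the functions $\langle a(\cdot),v\rangle$ are dense in $L^2(\Omega)$. This proves (16).

*Step 3: averaging.* Partition $\Omega$ into cubes $U_1,\dots,U_k$ of diameter $\delta$. Average (16) over $\phi=\sum_j\zeta_j\mathbf 1_{U_j}$, with $(\zeta_j)$ uniform in $[0,L]^k$. This gives

$$\mathbb E\big[\Phi(g)e^{-\Pi_N(F)}\big]=\mathbb E\Big[\Phi(g)\prod_j\Theta_j\Big]+o(1),\qquad\Theta_j=\frac1L\int_0^Le^{-\Pi_N(\mathbf 1_{U_j}F^\zeta)}\,d\zeta .$$

Let

$$F_j=\mathbf 1_{U_j}\,\frac1L\int_0^L\big(1-e^{-F^\zeta}\big)\,d\zeta,\qquad c_j=\nu(\bar F_j).$$

Then $\int F_j^2\le C/L$ and $\sum_jc_j=\int(1-e^{-F})\,d\nu\,dt$.

By Bonferroni's inequality, $|1-\Theta_j-\Pi_N(F_j)|$ is at most the average over $\zeta$ of the number of pairs of points of $\Pi_N$ at which $\mathbf 1_{U_j}F^\zeta\neq0$. By (14), the expectations of these numbers sum to at most $C\delta^{d-q}$, uniformly in $L$. Also $\sum_j\mathbb Ec_j^2=\sum_jQ(\bar F_j)\le C\delta^{d-q}$. Since $\Theta_j$ and $e^{-c_j}$ lie in $[0,1]$,

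$$\Big|\prod_j\Theta_j-e^{-\sum_jc_j}\Big|\le\sum_j\Big(|1-\Theta_j-\Pi_N(F_j)|+|\Pi_N(F_j)-c_j|+\frac{c_j^2}2\Big).$$

By (15), the upper limit of the expectation is at most $C\delta^{d-q}+CkL^{-1/2}$. Let $L\to\infty$ and then $\delta\to0$. We obtain

$$\mathbb E\big[\Phi(g)e^{-\Pi_N(F)}\big]\to\mathbb E\Big[\Phi(g)\exp\Big(-\int(1-e^{-F})\,d\nu\,dt\Big)\Big].$$

Convergence of Laplace functionals implies convergence in law for the vague topology [19]. Applying this under the weights $\Phi(g)\geq0$ gives the joint convergence of $(g,\Pi_N)$. Since $p_N[\mathbf y]=g_N\to g$, the lemma follows. ∎

### D. Proof of Lemma 5

The map $T$ is a piecewise affine homeomorphism. By a change of variables, the law of $\hat{\mathbf r}$ has the following density with respect to the law of $\mathbf y$:

$$D_N(\mathbf r)=W_N\det\Big(\mathrm{Id}+B_N+\sum_{(n,s):\,0<sN(p_n-\tau_s)<1}\eta_s\,\mathbf a_n\otimes\mathbf a_n\Big).$$

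Here $p_n=\langle\mathbf a_n,\mathbf r\rangle$, $\boldsymbol\chi=(\chi(p_n))_n$, and

$$B_N=\frac1N\sum_nH'(p_n)\,\mathbf a_n\otimes\mathbf a_n,\qquad W_N=\exp\Big(-\frac{\langle\mathbf r-\mathbf y^\circ,\mathbf A\boldsymbol\chi\rangle}{\sigma^2}-\frac{\|\mathbf A\boldsymbol\chi\|^2}{2\sigma^2}\Big).$$

Note that $D_N$ depends on $\mathbf r$ only through $p_N[\mathbf r]$.

Realize the convergence of Lemma 4 almost surely. Almost surely, the level sets of $p$ at the break points of $H$ are null, and no point of $\Pi$ has $t\in\{0,1\}$. The bounded step functions with values $\chi(p_n)$ and $H'(p_n)$ then converge in measure to $H(p)$ and $H'(p)$. By (12), $W_N\to W(p)$, and $B_N\to B$ in trace norm. The determinant is continuous in trace norm, so

$$D_N\to W(p)\det(\mathrm{Id}+B)\,\Delta(p,\Pi).$$

It remains to prove that the variables $D_N(\mathbf y)$ are uniformly integrable. We have

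$$\langle\mathbf r,\mathbf A\boldsymbol\chi\rangle=N^{-1}\sum_np_n\chi(p_n)\ge0,\qquad|\langle\mathbf y^\circ,\mathbf A\boldsymbol\chi\rangle|\le C,$$

so $W_N\le C$. Also $\operatorname{tr}B_N\le C$, and $\det(\mathrm{Id}+P+P')\le\det(\mathrm{Id}+P)\det(\mathrm{Id}+P')$ for positive semidefinite $P,P'$. Let

$$\mathcal N=\{n:\ N|\langle\mathbf a_n,\mathbf y\rangle-\tau_s|\le1\text{ for some }s\}.$$

Expanding the determinant in principal minors gives

$$D_N(\mathbf y)\le C\sum_{k\ge0}(u-l)^k\,\Sigma_k,\qquad\Sigma_k=\sum_{I\subset\mathcal N,\ \#I=k}\operatorname{vol}(\mathbf a_I)^2 .$$

By (13), a set $I\subset[N]$ of size $k$ contributes at most $(C/N)^k\operatorname{vol}(\mathbf a_I)\le(CR/N)^k$ to $\mathbb E\Sigma_k$. The Jacobian thus cancels the singularity of the Gaussian density. Hence $\mathbb E\Sigma_k\le C^k/k!$, and the sets that are not $\delta$-separated contribute at most $C_k\delta^d$.

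For $k\ge1$, let $\Sigma_k^\delta$ be the sum restricted to $\delta$-separated sets. Then $\Sigma_k^\delta\le(R^2\#\mathcal N)^k$. By (13) and item 3 of Assumption 1, for large $N$,

$$\mathbb E(\Sigma^\delta_k)^{1+1/k}\le R^2\,\mathbb E\big[\#\mathcal N\,\Sigma_k^\delta\big]\le R^2k\,\mathbb E\Sigma_k+\frac{C_{k,\delta}}{N^{k+1}}\sum_{\#I=k}\ \sum_{n\notin I}\ \sum_{j\in I}|\xi_n-\xi_j|^{-q}\le C'_{k,\delta}.$$

Truncate the series in $k$, and then choose $\delta$ small. This bounds $D_N(\mathbf y)$ by a uniformly integrable sequence plus a nonnegative term of arbitrarily small mean. Uniform integrability follows, and with it the lemma. ∎

### E. Proof of Lemma 6

We discard two null events. The first is that a level set of $p$ at a break point of $H$ has positive measure. The second is a *tie*, meaning that $t_i'=\pm w_i$ for some configuration and some $i$.

To see that ties are null, fix an integer $L>1$. Condition on $p$ and on the sites of the points with $|t|\le L$. Their coordinates $t_i$ are then independent and uniform. For fixed labels $z_i$, the map $(t_i)\mapsto(t_i')$ in (7) is piecewise affine with Jacobian determinant $\Delta\ge1$. So $(t_i')$ has a density. A countable union over $L$ and the labels concludes.

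Now consider a convergent sequence as in the lemma. By vague convergence, $\#\mathcal C(w)$ is bounded. Hence so are $L_N$ and $K_N$. Take any $L>\sup_NL_N$ such that no point of $\Pi$ has $|t|=L$, and let $I_L$ index the points with $|t|<L$. For large $N$, the points of $\Pi_N[\hat{\mathbf r}]$ with $|t|\le L$ are in bijection with $I_L$ and converge to the corresponding points. They come from distinct cells $n(i)$.

Given $z\in\{0,1\}^{I_L}$, extend it by $\hat z(t_i)$ to a configuration. Define a pattern by $\pi_{n(i)}=s_iz_i$, and $\pi_n=\operatorname{sign}\hat x_n$ for the other cells. By Proposition 2, every regular critical point has such a pattern, and it is then given by (10).

Put $\boldsymbol\rho_N=N(\mathbf r^\pi-\hat{\mathbf r})$. The identity $T_\pi(\mathbf r^\pi)=T(\hat{\mathbf r})$ reads

$$\boldsymbol\rho_N+\sum_n\Big[X_{\pi_n}\Big(\hat p_n+\frac{\langle\mathbf a_n,\boldsymbol\rho_N\rangle}N\Big)-X_{\pi_n}(\hat p_n)\Big]\mathbf a_n=-\sum_n\big[X_{\pi_n}(\hat p_n)-\hat x_n\big]\mathbf a_n .$$

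Only the cells $n(i)$ contribute to the right side, which tends to $-\sum_is_i\eta_i(z_i-\hat z(t_i))\,a(\xi_i)$. Taking the inner product with $\boldsymbol\rho_N$ and using the monotonicity of $X_{\pi_n}$ shows that $\boldsymbol\rho_N$ is bounded.

The bracket on the left equals $H'(\hat p_n)\langle\mathbf a_n,\boldsymbol\rho_N\rangle/N$ unless $\hat p_n$ is within $O(1/N)$ of a break point of $H$. There are $o(N)$ such cells, since the limiting level sets are null. On them, both expressions are $O(1/N)$. The left side is therefore $(\mathrm{Id}+B_N)\boldsymbol\rho_N+o(1)$, with $B_N$ evaluated at $\hat{\mathbf r}$. As in Appendix D, $B_N\to B$, and so

$$\boldsymbol\rho_N\to-(\mathrm{Id}+B)^{-1/2}v(z).$$

Consequently, along points of $\Pi_N[\hat{\mathbf r}]$ that converge to any point $i$ of $\Pi$, the quantity $sN(\langle\mathbf a_n,\mathbf r^\pi\rangle-\tau_s)$ tends to $t_i'$. In the same coordinate, the bounds in (a) and (b) tend to $w_i$ and $-w_i$, by (11).

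These inequalities hold automatically at points with $|t|>L+R\sup_N\|\boldsymbol\rho_N\|$, both before and in the limit. Only finitely many other points remain, and there are no ties. For large $N$, therefore, $\mathbf x^\pi$ is a regular critical point with pattern $\pi$ if and only if $z$ is stable.

The number of regular critical points thus eventually equals the number of stable configurations that agree with $\hat z$ outside $I_L$. This holds for arbitrarily large $L$. The latter number is then independent of $L$, and equals $Z(p,\Pi)$. ∎

### F. Proof of Lemma 7

Fix $p$. We use the multivariate Mecke formula [21]: for a Poisson process $\Pi$ with diffuse intensity $\mu$, and for $f\ge0$,

$$\mathbb E\sum_{P\subset\Pi,\ \#P=k}f(P,\Pi\setminus P)=\frac1{k!}\int\mathbb Ef(\{x_1,\dots,x_k\},\Pi)\,d\mu^{\otimes k}.$$

Expanding $\Delta$ in principal minors gives the Fredholm series

$$\mathbb E_0[\Delta\mid p]=\sum_k\frac1{k!}\int\det\big(\eta_j\langle b_i,b_j\rangle\big)_{i,j\le k}\,d\nu^{\otimes k}=\det\Big(\mathrm{Id}+\int\eta\,b\otimes b\,d\nu\Big).$$

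The last integral is $(\mathrm{Id}+B)^{-1/2}S(\mathrm{Id}+B)^{-1/2}$. This proves the first identity.

For the second, we show that two different counts lead to the same series. Put $\mathcal I_0(\omega)=(-\infty,w_\omega]$ and $\mathcal I_1(\omega)=[-w_\omega,\infty)$. For $v\in\mathcal H$, let

$$\mathcal F(v)=\big\{(\omega,t):\ 0<t<1\big\}\ \cup\ \big\{(\omega,t):\ t\notin(0,1),\ t-\langle b_\omega,v\rangle\notin\mathcal I_{\hat z(t)}(\omega)\big\}.$$

Let $e(v)=\exp(-(\nu\otimes dt)(\mathcal F(v)))$ be the probability that $\Pi$ avoids this set.

*First count.* A configuration is determined by the finite set $P=\{i:z_i\ne\hat z(t_i)\}$ and by its labels on $P$. The set $P$ contains all points with $0<t_i<1$, so $\Delta$ and $v=v(z)$ depend only on the labelled set $P$. A finite labelled set comes from a stable configuration exactly when both of the following hold:

- $z_i\neq\hat z(t_i)$ and $t_i'\in\mathcal I_{z_i}(\omega_i)$ for all $i\in P$;
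- no other point of $\Pi$ lies in $\mathcal F(v)$.

By Mecke's formula,

$$\mathbb E_0[\Delta Z\mid p]=\sum_k\frac1{k!}\sum_{z\in\{0,1\}^k}\iint e(v)\prod_{i=1}^k\mathbf 1\big\{z_i\ne\hat z(t_i),\ t_i'\in\mathcal I_{z_i}(\omega_i)\big\}\,\Delta\,d\mathbf t\,d\nu^{\otimes k}.\tag{17}$$

For fixed sites and labels, $\mathbf t\mapsto\mathbf t'$ is a bijection of $\mathbb R^k$. Indeed, $t_i=t_i'+\langle b_i,v\rangle$, where $v$ must solve

$$v=\sum_j\eta_j\big(z_j-\hat z(t_j'+\langle b_j,v\rangle)\big)b_j .\tag{18}$$

This is the optimality condition of the strongly convex function

$$v\mapsto\frac12\|v\|^2+\sum_j\eta_j\int_0^{\langle b_j,v\rangle}\big(\hat z(t_j'+\zeta)-z_j\big)\,d\zeta,\tag{19}$$

so it has exactly one solution. The Jacobian of the bijection is $\Delta$. We may therefore replace $\Delta\,d\mathbf t$ by $d\mathbf t'$ in (17).

*Second count.* Let $\Pi'=\{(\omega_j,t_j')\}$ be Poisson with intensity $\nu\otimes dt$. Count the labellings of all its points for which $t_j'\in\mathcal I_{z_j}(\omega_j)$ for every $j$. A point has two possible labels if $|t'_j|\le w_j$, and one otherwise. The number of points of the first kind is Poisson with mean $\int2w_\omega\,d\nu=\theta\operatorname{tr}S$. The expected number of labellings is thus $e^{\theta\operatorname{tr}S}$.

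For such a labelling, consider (19) with the sum over all of $\Pi'$. On bounded sets of $v$, only finitely many terms are nonzero. So (18) again has a unique solution. Put $t_j=t_j'+\langle b_j,v\rangle$ and $P=\{j:z_j\ne\hat z(t_j)\}$. The set $P$ is finite, and $v$ also solves (18) with the sum restricted to $P$. Moreover:

- $z_i\neq\hat z(t_i)$ and $t_i'\in\mathcal I_{z_i}(\omega_i)$ for all $i\in P$;
- for $j\notin P$, the point $(\omega_j,t_j'+\langle b_j,v\rangle)$ is not in $\mathcal F(v)$.

Conversely, take a finite labelled set $P$ with these two properties, where $v$ is computed from $P$ alone. Setting $z_j=\hat z(t_j)$ outside $P$ gives a labelling of the kind being counted. By uniqueness in (18), this labelling returns the same $v$ and the same $P$. The correspondence is therefore a bijection.

The shear $(\omega,t')\mapsto(\omega,t'+\langle b_\omega,v\rangle)$ preserves $\nu\otimes dt$. In Mecke's formula, the second property thus has probability $e(v)$. The expected number of labellings is then exactly the series (17), written in the variables $\mathbf t'$. ∎

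### G. Proof of Proposition 8

There is a small $\delta>0$ with the following two properties.

- The value $x_n=0$ is fixed by (8) if $s(p_n-\tau_s)\le2\delta$ for all $s$. This holds because $\kappa_s(\lambda_2+\Lambda)>|\tau_s|$.
- The value $x_n=X_s(p_n)\neq0$ is fixed if $s(p_n-\tau_s)\ge-2\delta$. Indeed, it minimizes $\lambda_2v^2/2-p_nv$ over $[l,u]$, so it suffices that $\lambda_0+\lambda_2x_n^2/2-p_nx_n<\Lambda x_n^2/2$. The left side is nonpositive when $s(p_n-\tau_s)\ge0$, and continuity extends the inequality.

If $S\ne0$, then $\{|p-\tau_s|<\delta\}$ has positive measure for some $s$. This measure is lower semicontinuous in $p\in L^2(\Omega)$. Consider the event that, for some $s$, there is a set $I$ of $\lceil cN\rceil$ cells on which $|\hat p_n-\tau_s|<\delta$. By Lemma 5, the lower limit of its probability is at least $\mathbb P(S\ne0)-o(1)$ as $c\downarrow0$.

On this event, choose $\pi_n\in\{0,s\}$ freely on $I$, and set $\pi_n=\operatorname{sign}\hat x_n$ elsewhere. Strong monotonicity gives

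$$\|\mathbf r^\pi-\hat{\mathbf r}\|\le\|T_\pi(\hat{\mathbf r})-T(\hat{\mathbf r})\|\le R(u-l)(\#I+K_N)/N .$$

For small $c$, with probability tending to one, this is at most $\delta/R$ for all these patterns. Each $\mathbf x^\pi$ is then a fixed point with pattern $\pi$. It satisfies the optimality conditions of the convex problem on its support, so it is a local minimizer of $J_0$. There are $2^{\#I}$ such points. ∎

### H. Proof of Proposition 9

In both examples, the convergence of the Gram matrix implies the second half of item 1 of Assumption 1, with $m=\int G(\cdot,\xi)x^\circ(\xi)\,d\xi$.

*Deconvolution.* Take $\mathcal H=L^2(D)$ with normalized measure, and $a(\xi)=\varphi(\cdot-\xi)$. Item 1 follows from the uniform convergence of Riemann sums.

Let $\mathcal T$ be an $L^2$ function on $\Omega$, or a finite combination of Dirac masses in $\Omega$ and their first derivatives. If $\varphi*\mathcal T$ vanishes on $D$, it vanishes everywhere, by the support condition or by analyticity. The entire function $\hat{\mathcal T}$ then vanishes almost everywhere on $\{\hat\varphi\ne0\}$, a set of positive measure. So $\mathcal T=0$. This proves item 2. It also shows that $a(\zeta_1),\dots,a(\zeta_k),\partial_va(\zeta_1)$ are linearly independent for distinct points $\zeta_j$ and $v\ne0$.

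Suppose that item 3 fails with $q=1$. Along a subsequence, the volume divided by $\min_j|\xi_n-\xi_{n_j}|$ tends to zero, the points $\xi_{n_j}$ tend to distinct points $\zeta_j$, and $\xi_n\to\zeta$.

If $\zeta$ is none of the $\zeta_j$, the volume has a positive limit, which is a contradiction. If, say, $\zeta=\zeta_1$, the ratio is the volume obtained by replacing $\mathbf a_n$ with $(\mathbf a_n-\mathbf a_{n_1})/|\xi_n-\xi_{n_1}|$. Along a further subsequence, the sampled difference quotient converges uniformly on $D$ to $\partial_va(\zeta_1)$ for a unit vector $v$. The ratio then has a positive limit, which is again a contradiction.

*Exponential correlation.* Here $G(\xi,\xi')=e^{-c_0|\xi-\xi'|}$. Its spectral density is positive, which gives item 2.

The singular values of an $M\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt M$ with probability at least $1-2e^{-t^2/2}$ [23]. Take $t^2=2(k+2)\log N$, and apply a union bound and the Borel–Cantelli lemma. Almost surely, for each $k$, every $k\times k$ principal submatrix of the Gram matrix is within a factor $1\pm o(1)$ of its expectation, in the order of quadratic forms. The case $k=2$ gives item 1.

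For ordered points with consecutive gaps $\delta_j$,

$$\det\big(G(\xi_i,\xi_j)\big)=\prod_j\big(1-e^{-2c_0\delta_j}\big).$$

In item 3, all gaps except possibly one are at least $\delta/2$. The remaining gap is at least $\min_j|\xi_n-\xi_{n_j}|$. This gives item 3 with $q=1/2$. ∎
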